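# The Exact Stability Threshold of Round-Robin ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) is a standard way to train one model on data held by several workers. Zhang, Choromanska and LeCun (2015) found numerically that linearized ADMM can diverge on the loss $x^2/2$ when the workers take turns, and left its analytic stability condition open. We give a closed-form necessary and sufficient condition for every number of workers $p$, learning rate $\eta$ and penalty $\rho$. It yields a critical value $\alpha_*(p)$ of the product $\eta\rho$, which we show governs every smooth problem at small learning rates. Above it, the method converges on non-convex, heterogeneous losses, with linear speedup when $\eta\rho\ge1/9$. Below it, the method diverges from almost every initial state.

## 1 Introduction

Large models are commonly trained by workers that keep local copies of the parameters and exchange updates with a center variable. Waiting for all workers in every round is expensive, so they are often served one at a time. The simplest such schedule is round-robin.

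The local copies can be tied to the center by a quadratic penalty, as in Elastic Averaging SGD (EASGD) [17]. They can also be tied by a penalty together with Lagrange multipliers, as in ADMM [2, 14]. Multipliers remove the bias caused by heterogeneous data. However, Zhang et al. [17] showed numerically that round-robin ADMM can diverge exponentially on a one-dimensional quadratic, and used this to support EASGD. They derived a stability condition for EASGD and stated that the condition for ADMM was unknown. Two features make the question difficult.

**Asymmetric, Time-Varying Updates:** One sweep over the workers is a product of $p$ non-symmetric, non-commuting matrices. Each factor can be stable while the product is not, and the dimension grows with $p$.

**Instability at Small Learning Rates:** The divergent example of [17] has $\eta=0.001$ and $\rho=2.5$. We will see that a smaller $\eta$ never repairs it, while a larger one does.

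**Contributions:**

- We settle the question of [17] for all $p,\eta,\rho$, and count the unstable eigenvalues (Theorem 1).
- We identify the critical learning rate and the critical product $\alpha_*(p)$ (Corollary 1).
- We prove that $\alpha_*(p)$ separates convergence from divergence on general smooth problems (Theorems 2 and 3). In particular, the usual decaying learning rates with a fixed penalty lead to divergence when $p\ge3$.

## 2 Related Work

The closest work is [17], which plots the spectral radius for $p=3$ and $p=8$. We know of no later analytic characterization.

ADMM converges on convex problems when workers are activated at random [1, 9]. For deterministic orders, bounded delays and random walks, guarantees are known for variants of the update [3, 8, 13, 18]. They typically use exact local solves, a large penalty, or linearization at the center. Chow et al. [5] treat cyclic fixed-point updates with additional damping. These results give sufficient conditions and do not locate a stability boundary. The counterexample of Chen et al. [4] concerns three-block ADMM, whereas the consensus problem here has two blocks.

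Our proofs use several established techniques. Separating a modulus condition from a phase condition is classical for delay equations [6, 10]. Frequency-domain analysis of optimization methods appears in [11], and virtual averaged iterates in [12, 16]. The gradient estimate that emerges below is that of SAGA [7], studied in cyclic order in [15]. Our divergence proof uses the invariant-cone argument of stable manifold theory.

## 3 Notations

We write $\|\cdot\|$ for the Euclidean norm. A *step* is the update of one worker, and a *sweep* is $p$ consecutive steps. Throughout, $\alpha=\eta\rho$. For a complex variable $\zeta$, put
$$w=\zeta^p,\qquad s(\zeta)=\sum_{k=0}^{p-1}\zeta^k,\qquad \kappa(\zeta)=\sum_{k=0}^{p-1}(k+1)\zeta^k .$$
Applied to a sequence, $\zeta$ is the forward shift. A bar denotes the moving average $\bar g_t=\frac1p\sum_{k=0}^{p-1}g_{t-k}$.

## 4 Problem Formulation

We minimize $F=\frac1p\sum_{i=0}^{p-1}F_i$ over $\mathbb R^d$. Worker $i$ holds a model $x^i$ and a scaled multiplier $\lambda^i$, and the center holds $z$. At step $t\ge0$, worker $i=i_t=t\bmod p$ computes $g_t=\nabla F_i(x^i)+\xi_t$, where $\xi_t$ is noise. Round-robin ADMM [17] then performs, in order,
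$$\lambda^i\leftarrow\lambda^i-(x^i-z),\qquad x^i\leftarrow\frac{x^i-\eta g_t+\alpha(\lambda^i+z)}{1+\alpha},\qquad z\leftarrow\frac1p\sum_j(x^j-\lambda^j).\tag{1}$$

We initialize $z$ by the last formula, so the *state* is $(x^i,\lambda^i)_i$. For $F_i(x)=hx^2/2$ without noise, a sweep multiplies the state by a $2p\times2p$ matrix $\mathcal A$. Keeping $z$ as a separate coordinate, as in [17], only adds a zero eigenvalue.

We call the method *stable* if $\mathcal A$ has spectral radius less than one. The open problem is to decide stability when $h=1$.

## 5 Proposed Framework: Round-Robin ADMM as a Delay Recursion

We index variables by the step that wrote them, which removes the time variation. Let $y^i=x^i-\lambda^i$. Let $x_t,y_t$ be the values written at step $t$, and $z_t$ the center read at that step. Indices $-p\le t<0$ hold the initial state. The new multiplier is $z_t-y_{t-p}$, so (1) becomes
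$$\begin{gathered}(1+\alpha)x_t=x_{t-p}-\eta g_t+\alpha(2z_t-y_{t-p}),\\ y_t=y_{t-p}+x_t-z_t,\qquad z_t=\frac1p\sum_{k=1}^py_{t-k}.\end{gathered}\tag{2}$$

### 5.1 Update Rule for the Center

Define
$$J(\zeta)=(p\zeta-p+1)s(\zeta)^2+\alpha\zeta^p\kappa(\zeta),\qquad \Gamma(\zeta)=\frac{p^2\zeta^{2p}}{(p\zeta-p+1)J(\zeta)} .$$
Start all models at one point with zero multipliers, and set $g_t=0$ for $t<0$. Section D shows that, for arbitrary losses,
$$z_{t+1}=z_t-\frac\eta p(\Gamma m)_t,\qquad m_t=\bar g_{t-1}+g_t-g_{t-p}.\tag{3}$$
Thus the center follows the cyclic SAGA estimate $m_t$, passed through a linear filter that depends only on $\alpha$ and $p$.

## 6 Stability Analysis for the IID Scenario

### 6.1 Assumptions

Here all workers have the loss $hx^2/2$ with $h>0$, and gradients are exact. Put $\gamma=\eta h$ and
$$\begin{aligned}b&=2-\alpha-\gamma,& M&=(2p+1)\alpha+(2p-1)\gamma,\\ U&=p\alpha b+(\alpha-\gamma)M,& W&=(2p-1)b+3p\alpha .\end{aligned}$$
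When $W>0$ and $bU>0$, define
$$T=\sqrt{\frac{U}{bW}},\qquad X=\frac{bT}{M},\qquad \Phi=\arctan T+p\arctan X .$$

### 6.2 Stability Condition for the IID Case

**Theorem 1.** *For every $p\ge1$ and $\eta,\rho,h>0$, round-robin ADMM is stable if and only if*
$$W>0\quad\text{and}\quad\big(\,bU\le0\ \text{ or }\ 0<\Phi<\pi\,\big).$$
*The spectral radius exceeds one if $W<0$, or if $\Phi$ is defined and lies outside $[0,\pi]$. If $\Phi$ is defined and is not a multiple of $\pi$, exactly $2|\lfloor\Phi/\pi\rfloor|$ eigenvalues lie outside the unit circle.*

*Proof.* See Section B. ∎

### 6.3 Critical Learning Rate, IID Case

At $\gamma=0$, the equation $\Phi=\pi$ reads
$$\arctan T+p\arctan\frac{(2-\alpha)T}{(2p+1)\alpha}=\pi,\qquad T^2=\frac{\alpha\,(2p+(p+1)\alpha)}{(2-\alpha)(4p-2+(p+1)\alpha)} .\tag{4}$$

**Corollary 1.** *Let $\eta h\le2$.*

*(a) For $p\le2$ the method is stable.*

*(b) For $p\ge3$ it is stable if and only if $\eta>\eta_*$, where $\eta_*$ is the unique solution of $\Phi=\pi$ in $(0,2/(h+\rho))$. Moreover,*
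$$\frac{\rho}{130(h+\rho)^2}<\eta_*<\frac{\rho}{14(h+\rho)^2}.$$

*(c) For $p\ge3$, equation (4) has a unique root $\alpha_*(p)$ in $(0,2)$, and $1/130<\alpha_*(p)<1/14$. If $\eta L\le2$, the method is stable for every $h\in(0,L]$ if and only if $\alpha\ge\alpha_*(p)$.*

*Proof.* See Section C. ∎

We set $\alpha_*(1)=\alpha_*(2)=0$.

### 6.4 Some Comments About the IID Case

**Number of Workers:** For $p=3$, equation (4) gives $3b+M=X^2(b+3M)$. This simplifies to $54\alpha^2+113\alpha-1=0$, so
$$\alpha_*(3)=\frac{7\sqrt{265}-113}{108}\approx0.0088 .$$
Numerically, $\alpha_*(8)\approx0.0226$, and $\alpha_*(p)\approx0.0265$ for large $p$.

**Higher Dimensions:** A common positive definite Hessian can be diagonalized. The method is then stable exactly when each eigenvalue $h$ passes the test of Theorem 1. When $\alpha<\alpha_*(p)$, all sufficiently flat directions fail it.

## 7 Convergence Analysis for the Non-IID Scenario

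### 7.1 Assumptions

1. **Smoothness:** each $\nabla F_i$ is $L$-Lipschitz.
2. **Lower Bound:** $F\ge F_{\inf}$.
3. **Noise:** given the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$.

We assume neither convexity nor any similarity between the $F_i$.

### 7.2 Convergence and Divergence for the Non-IID Case

**Theorem 2.** *Let Assumptions 1–3 hold and let $\alpha>\alpha_*(p)$. Then $H=\max\{1,\max_{|\zeta|=1}|\Gamma(\zeta)|\}$ is finite. For each fixed $\alpha\ge1/9$, it is bounded uniformly in $p$.*

*Start all models at $z_0$ with zero multipliers. If $\eta LH\le1/40$, then after $K$ sweeps*
$$\frac1{pK}\sum_{t=0}^{pK-1}\mathbb E\|\nabla F(z_t)\|^2\le C\left[\frac{F(z_0)-F_{\inf}}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{p}+\eta^2L^2H^2\sigma^2+\frac{\eta LHG^2}{K}\right].$$
*Here $C$ is an absolute constant, $\eta_{\rm eff}=\eta/\big(1+\alpha\frac{p+1}{2p}\big)$ and $G^2=\frac1p\sum_i\|\nabla F_i(z_0)\|^2$.*

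*Proof.* See Section D. ∎

**Theorem 3.** *Let $p\ge3$, let Assumption 1 hold, and fix any noise sequence. Write $S_k$ for the state after $k$ sweeps.*

*(a) If $\alpha<\alpha_*(p)$, there is $c=c(\alpha,p)>0$ such that $\eta L\le c$ implies $\limsup_ke^{-ck}\|S_k\|>0$ for Lebesgue-almost every $S_0$.*

*(b) There is $c=c(p)>0$ with the following property. Fix $\rho$, and let sweep $k$ use a learning rate $\eta_k$ satisfying*
$$\eta_k(L+\rho)^2\le c\rho,\qquad|\eta_{k+1}/\eta_k-1|\le c\sqrt{\eta_k\rho}.$$
*Then $\limsup_k\|S_k\|\exp\big(-c\sum_{j<k}\sqrt{\eta_j\rho}\big)>0$ for almost every $S_0$.*

*If instead the $\xi_t$ are independent random vectors with densities, both conclusions hold almost surely from every $S_0$.*

*Proof.* See Section E. ∎

### 7.3 Some Comments About the Non-IID Case

**Linear Speedup:** Fix $\alpha\ge1/9$. For $K\ge p$, take $\eta=\sqrt{p/K}/(40LH)$ and $\rho=\alpha/\eta$. The bound becomes $O(1/\sqrt{pK})+O(p/K)$, and the first term dominates when $K\ge p^3$.

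**Decaying Learning Rates:** Theorem 3(b) covers $\eta_k\propto(k+k_0)^{-a}$ for $0<a<2$ and large $k_0$. With a fixed penalty, these schedules diverge even on strongly convex problems.

**Scope:** For general losses, our dichotomy concerns small $\eta L$ and $\alpha\ne\alpha_*(p)$. We do not determine the largest admissible learning rate for heterogeneous losses.

## 8 Special Cases and Comparison with Existing Works

We return to the quadratic loss of Section 6.

### 8.1 EASGD

For $h=1$ and moving rate $\alpha$, the stability condition in [17] is $0\le\eta\le2$ and $0\le\alpha\le(4-2\eta)/(4-\eta)$. So EASGD restricts $\alpha$ from above, while Corollary 1(c) restricts it from below for ADMM.

### 8.2 Synchronous ADMM

Suppose $p\ge2$ workers all read the same center in each sweep. Their mean follows the case $p=1$, which is stable for $\gamma<2+2\alpha$. Their deviations have characteristic polynomial $(1+\alpha)w^2-(2-\gamma)w+1-\gamma$, which is stable exactly for $\gamma<2+\alpha/2$. The lower threshold is therefore caused by the round-robin order.

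### 8.3 Local Steps and Exact Minimization

Let $\gamma\le1$, and repeat the $x$-update $\tau$ times per visit. With $a=(1-\gamma)/(1+\alpha)$, a geometric sum shows that this equals one update with parameters
$$(\alpha_\tau,\gamma_\tau)=\frac{1-a^\tau}{\gamma+\alpha a^\tau}\,(\alpha,\gamma).$$
Theorem 1 therefore decides stability for every $\tau$. Letting $\gamma\to0$ shows that flat directions are unstable whenever $(1+\eta\rho)^\tau-1<\alpha_*(p)$.

Exact local minimization corresponds to $(\alpha,\gamma)=(\rho/h,1)$. By Corollary 1, it is stable on this loss for all $p$ and $\rho$.

## 9 Numerical Illustration

The table evaluates the closed form for $\Phi$ at $h=1$ and $\rho=2.5$.

| | $p=2$ | $p=3$ | $p=8$ |
|---|---|---|---|
| $\eta=0.001$ | 2.65 | **3.57** | **5.88** |
| $\eta=0.01$ | 1.82 | 2.04 | 2.28 |

The bold entries lie in $(\pi,2\pi)$, so each has exactly two unstable eigenvalues. This agrees with the divergence reported in [17]. A learning rate ten times larger restores stability.

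## 10 Conclusion

We determined the stability region of round-robin ADMM in closed form. Its low-curvature limit gives a threshold on $\eta\rho$ that separates convergence from divergence on all smooth problems at small learning rates. In practice, the penalty should grow as the learning rate shrinks. Exact conditions for reshuffled orders, and for heterogeneous losses at large learning rates, remain to be found.

---

# Supplementary Materials

## A Proof Preliminaries

In Sections A–C we also allow $\gamma=0$. Define
$$D(w)=(w-1)(w-1+\gamma)+\alpha w^2,\qquad N(w)=(\alpha-1)w+1-\gamma,$$
$$E(w)=D(w)+\frac{(w-1)N(w)}p,\qquad P(\zeta)=D(\zeta^p)-\frac{s(\zeta)N(\zeta^p)}p .$$
Since $w-1=(\zeta-1)s$ and $pw-s=(\zeta-1)\kappa$, we have
$$P=(\zeta-1)J/p\qquad\text{when }\gamma=0.\tag{5}$$

**Lemma 1.** *The eigenvalues of $\mathcal A$ are the $p$-th powers of the $2p$ roots of $P$. Its characteristic polynomial $\chi$ satisfies*
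$$wD(w)^p-E(w)^p=(1+\alpha)^p(w-1)\chi(w).\tag{6}$$
*The number $1$ is not an eigenvalue if $\gamma>0$, and is a simple eigenvalue if $\gamma=0$.*

*Proof.* With $g_t=hx_{t-p}$, recursion (2) is time-invariant, with matrix polynomial
$$\begin{pmatrix}(1+\alpha)w-1+\gamma&\alpha(1-2s/p)\\-w&w-1+s/p\end{pmatrix}\tag{7}$$
acting on $(x,y)$. Its leading coefficient is invertible and its determinant is $P$. A sweep is the $p$-th power of its block companion matrix, which proves the first claim.

Next, $(\zeta-1)P=\zeta D-E$. Multiplying over the $p$ solutions of $\zeta^p=w$ gives (6).

Finally, $P(1)=\gamma$, and $P=\alpha$ at every other $p$-th root of unity. When $\gamma=0$, the root $\zeta=1$ is simple by (5), because $J(1)=p^2+\alpha p(p+1)/2>0$. ∎

## B Proof of Theorem 1

We map the unit disc to the left half-plane and count roots by following an argument along the imaginary axis. The count has a closed form because, outside one degenerate case, the two terms on the left of (6) have equal modulus at no more than one positive frequency.

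### B.1 Change of Variable

Put $w=(1+v)/(1-v)$, $\hat D=(1-v)^2D$ and $\hat E=(1-v)^2E$. Expanding gives
$$\hat D=\alpha+2(\alpha+\gamma)v+\delta v^2,\qquad \hat E=\alpha+2\Big(\alpha+\gamma+\frac{\alpha-\gamma}p\Big)v+\delta'v^2,$$
where $\delta=(W+b)/p$ and $\delta'=(W-b)/p$. Let
$$A=(1+v)\hat D^p,\qquad B=(1-v)\hat E^p,\qquad q=A-B .$$
By (6), $q=2(1+\alpha)^pv(1-v)^{2p}\chi(w)$. Hence $q$ vanishes at $0$ to order $k=1$ if $\gamma>0$, and to order $k=2$ if $\gamma=0$.

The coefficient of $v^{2p+1}$ in $q$ is $\delta^p+\delta'^p$. It vanishes exactly when $-1$ is an eigenvalue. Since $\delta+\delta'=2W/p$, this can happen only if $W=0$, and the method is then not stable, as claimed. From now on we may assume $\deg q=2p+1$.

Let $n_+$ count the roots of $q$ with positive real part. These correspond to the eigenvalues outside the unit circle. Let $n_0$ count the nonzero imaginary roots. Factoring the real polynomial $q$ shows that the total change of $\arg q(i\omega)$ over $\omega>0$, omitting jumps at zeros, is
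$$\tfrac\pi2\,(2p+1-k-n_0-2n_+).\tag{8}$$

### B.2 The Modulus

At $v=i\omega$,
$$\hat E+\hat D=\tfrac2p(p\alpha-W\omega^2+iM\omega),\qquad\hat E-\hat D=\tfrac{2\omega}p\big(b\omega+i(\alpha-\gamma)\big).\tag{9}$$
Therefore
$$|\hat E|^2-|\hat D|^2=\frac{4\omega^2}{p^2}\,(U-bW\omega^2),\tag{10}$$
and $|B|-|A|$ has the same sign as (10).

### B.3 The Argument

For $\omega>0$, both $\hat D$ and $\hat E$ have positive imaginary part. Take their arguments in $(0,\pi)$. Then
$$\varphi_A=\arctan\omega+p\arg\hat D,\qquad\varphi_B=-\arctan\omega+p\arg\hat E$$
are continuous arguments of $A$ and $B$, and both tend to $0$ as $\omega\to0$.

Away from the zeros of $q$, we obtain two continuous branches of $\arg q$:
$$\begin{aligned}\theta_A&=\varphi_A+\operatorname{Arg}(1-B/A)&&\text{where }|B|\le|A|,\\ \theta_B&=\varphi_B+\pi+\operatorname{Arg}(1-A/B)&&\text{where }|A|\le|B|.\end{aligned}$$
Both principal arguments here lie in $[-\pi/2,\pi/2]$.

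*The applicable branch tends to $k\pi/2$ as $\omega\to0$.* If $\gamma>0$, then $q'(0)=2\gamma\alpha^{p-1}>0$. So $\operatorname{Arg}(q/A)\to\pi/2$ and $\operatorname{Arg}(-q/B)\to-\pi/2$, and either branch tends to $\pi/2$.

If $\gamma=0$, then $U=\alpha(2p+(p+1)\alpha)>0$, so $\theta_B$ applies. The quantity $-q/B$ is asymptotic to a nonzero real multiple of $\omega^2$ and has positive real part. Hence $\theta_B\to\pi$.

*If $W>0$, the applicable branch tends to $\pi/2+p\pi$ as $\omega\to\infty$.* In this case $\delta^p+\delta'^p>0$. If $\theta_A$ applies for large $\omega$, then $b\ge0$ by (10), so $\delta>0$. Thus $\arg\hat D\to\pi$ and $1-B/A\to1+(\delta'/\delta)^p>0$.

If $\theta_B$ applies, then $b\le0$, so $\delta'>0$. Thus $\arg\hat E\to\pi$ and $1-A/B\to1+(\delta/\delta')^p>0$. Both cases give the stated limit.

### B.4 Case 1: $W>0$ and $bU\le0$

Unless $b=U=0$, expression (10) has a constant strict sign for $\omega>0$. If $b=U=0$, then $\alpha=\gamma=1$ and $q=2v\hat D^p$. In both situations $n_0=0$ and a single branch applies throughout. Its total change is $(2p+1-k)\pi/2$, so (8) gives $n_+=0$.

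### B.5 Case 2: $W>0$ and $bU>0$

Now (10) changes sign only at $\omega=T$. The applicable branch switches there from $\theta_B$ to $\theta_A$ if $b>0$, and from $\theta_A$ to $\theta_B$ if $b<0$. By (8) and the two limits above,
$$n_+=-\frac{n_0}2+\operatorname{sign}(b)\,\frac{\theta_A(T)-\theta_B(T)}\pi,\tag{11}$$
where the values at $T$ are one-sided limits.

At $\omega=T$ we have $|\hat E|=|\hat D|$, so $(\hat E-\hat D)/(\hat E+\hat D)$ is purely imaginary. Comparing real parts in (9) shows that it equals $-iX$. Hence $\hat E/\hat D=(1-iX)/(1+iX)$. It follows that $\arg\hat D-\arg\hat E=2\arctan X$, since both sides lie in $(-\pi,\pi)$. We conclude that
$$\varphi_A(T)-\varphi_B(T)=2\Phi .$$

Suppose $\Phi=\pi j+\psi$ with $j\in\mathbb Z$ and $0<\psi<\pi$. Then $B/A=e^{-2i\psi}\ne1$ at $T$, so $n_0=0$. Also
$$\theta_A(T)-\theta_B(T)=2\Phi-\pi+\Big(\frac\pi2-\psi\Big)-\Big(\psi-\frac\pi2\Big)=2\pi j .$$
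Since $n_+\ge0$, equation (11) gives $n_+=2|j|$.

Suppose instead that $\Phi\in\pi\mathbb Z$. Then $q(iT)=0$, so the method is not stable. This zero is simple, because $|B/A|$ has nonzero derivative at $T$ by (10). So $n_0=2$. The bounds on the principal arguments give $\theta_A(T)-\theta_B(T)\in[2\Phi-2\pi,\,2\Phi]$. If $\Phi\ge2\pi$ then $b>0$, and if $\Phi\le-\pi$ then $b<0$. In both cases (11) gives $n_+\ge1$.

### B.6 Case 3: $W\le0$

Here $-b\ge3p\alpha/(2p-1)$, and therefore $\gamma>(p+1)\alpha/(2p-1)$. Expanding $U$ gives
$$U=p\alpha b+(2p+1)\alpha^2-2\alpha\gamma-(2p-1)\gamma^2.\tag{12}$$
Inserting the two bounds yields $U<-4(p+1)\alpha^2/(2p-1)<0$.

Since $bW\ge0$, expression (10) is negative for all $\omega>0$. So $n_0=0$ and $\theta_A$ applies throughout. Now $\delta<0$, so $\arg\hat D\to0$ as $\omega\to\infty$. The limit of $1-B/A$ is real and nonnegative, and it is nonzero because $\deg q=2p+1$. Thus $\theta_A$ starts and ends at $\pi/2$, and (8) gives $n_+=p$.

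The three cases prove Theorem 1. ∎

When $\gamma=0$ we have $W>0$. Cases 1 and 2 then give the same conclusions for all eigenvalues other than the simple eigenvalue $1$.

## C Proof of Corollary 1

Put $\ell=\alpha+\gamma$ and $Q=\alpha/\ell^2$. Note that $Q\le1/\ell$.

### C.1 The Region $\ell\ge2$, $\gamma\le2$

Here $W\ge(p+1)\alpha>0$. By Theorem 1, only the case $b<0$, $U<0$ needs checking. In that case $\Phi<\pi/2$, so we must show $\Phi>0$.

Let $\beta=-b\le\alpha$. Since $p\beta\le W$,
$$p^2\beta^2(1+T^2)\le p^2\beta^2+p|U|\le2p^2\alpha^2+p(\gamma-\alpha)M\le p\gamma M\le M^2 .$$
Hence $p\arctan(\beta T/M)<p\beta T/M\le T/\sqrt{1+T^2}<\arctan T$. So $\Phi>0$ and the method is stable.

### C.2 The Region $\ell<2$

Here $b,W>0$. Setting $\Phi=0$ where $U\le0$ extends $\Phi$ continuously. For $\gamma>0$, stability is then equivalent to $\Phi<\pi$.

By (12), $U\le\alpha(pb+(2p+1)\alpha)$. This is at most $\alpha W$ for all $p$, and at most $\frac79\alpha W$ for $p\ge3$.

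For $p=1$, clearly $\Phi<\pi$. For $p=2$ and $U>0$, we have $\Phi\in(0,3\pi/2)$, and $\sin\Phi$ has the sign of
$$\operatorname{Im}\big[(1+iX)^2(1+iT)\big]=T\,(1+2b/M-X^2).$$
This is positive, since $X^2=bU/(WM^2)\le b/M$. Part (a) follows.

Now let $p\ge3$, so that $\frac53p\ell\le M\le\frac73p\ell$.

**If $\Phi\ge\pi$, then $Q>14$.** The bounds above give $T^2\le7\ell/(9b)$ and $(pX)^2\le0.56\,Q$. From $pX>\pi/2$ we get $Q>4.4$, hence $\ell<0.23$ and $T<0.32$. Then $pX>\pi-0.32>2.82$, which gives $Q>14$. Consequently,
$$\ell<1/14,\qquad\ell/b<0.04,\qquad T<0.17.\tag{13}$$

**If $Q\ge130$, then $\Phi>\pi$.** In this case $b\ge1.992$ and $U\ge p\alpha b-\ell M\ge1.974\,p\alpha$. Also $W\le2.008(2p-1)$ and $M\le(2p+1)\ell$. Thus
$$(pX)^2\ge1.95\,Q\,\frac{p^3}{(2p-1)(2p+1)^2}\ge1.95\cdot130\cdot\frac3{28}>27 .$$
Since $p\arctan(y/p)$ increases with $p$ for $y>0$, we get $\Phi>3\arctan\sqrt3=\pi$.

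### C.3 Direction of Crossing

At any point with $\Phi=\pi$,
$$d\Phi=\frac T{1+T^2}\,d\ln T+\frac{pX}{1+X^2}\,d\ln X,$$
where
$$\ln T=\tfrac12(\ln U-\ln b-\ln W),\qquad\ln X=\tfrac12(\ln U+\ln b-\ln W)-\ln M .$$
The first coefficient lies in $(0,0.17)$ by (13). The second equals $\frac p2\sin(2\arctan X)$. Since $\arctan X<\pi/3$ and $p\arctan X>2.97$, it exceeds $2.97\cdot\frac{\sin(2\pi/3)}{2\pi/3}>1.2$.

*Along rays.* Let $\partial=\alpha\partial_\alpha+\gamma\partial_\gamma$. Then $\partial\ln M=1$, while $|\partial\ln b|$ and $|\partial\ln W|$ are at most $\ell/b<0.04$. Write $U=2p\alpha+U_2$, where $U_2=-p\alpha\ell+(\alpha-\gamma)M$ is homogeneous of degree two. We have $|U_2|\le\frac{10}3p\ell^2<0.24\,p\alpha$, so $\partial\ln U=1+U_2/U<1.14$. Hence $\partial\ln T<0.61$ and $\partial\ln X<-0.39$, which gives $\partial\Phi<0$.

*In the direction of $\gamma$.* By (12), $\partial_\gamma U<0$. Also $\partial_\gamma\ln W\ge-1/b=\partial_\gamma\ln b$. So $\partial_\gamma\ln T\le1/b<1$ and $\partial_\gamma\ln X\le-(2p-1)/M<-10$, which gives $\partial_\gamma\Phi<0$.

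### C.4 Final Result

On each ray from the origin, $\Phi$ therefore crosses $\pi$ exactly once. It crosses downward, at a point where $14<Q<130$.

The ray $(\alpha,\gamma)=\eta(\rho,h)$ has $Q=\rho/(\eta(h+\rho)^2)$, which proves (b). The ray $\gamma=0$ gives $\alpha_*(p)$ and its bounds.

If $\alpha<\alpha_*(p)$, then $\Phi>\pi$ for all small $\gamma$. If $\alpha_*(p)\le\alpha<2$, then $\Phi\le\pi$ at $\gamma=0$. The sign of $\partial_\gamma\Phi$ then forces $\Phi<\pi$ for all $0<\gamma<2-\alpha$. Together with C.1, this proves (c). ∎

Combining these facts with (5) and the case $\gamma=0$ of Section B gives the following lemma.

**Lemma 2.** *If $\alpha>\alpha_*(p)$, all roots of $J$ lie in the open unit disc. If $\alpha<\alpha_*(p)$, the matrix $\mathcal A$ at $\gamma=0$ has an eigenvalue of modulus greater than one.*

## D Proof of Theorem 2

We first derive and bound the filter. We then build an averaged model that follows a perturbed SGD step, and control the perturbation.

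### D.1 The Filter

Translate so that $z_0=0$, and set $x_t=y_t=z_t=g_t=0$ for $t<0$. Then (2) holds for all integers $t$. Eliminating $x$, as in (7) with $\gamma=0$, gives $P(\zeta)y=-\eta w^2g$. Using (5), $wz=sy/p$ and $sg=p\zeta^{p-1}\bar g$, we obtain
$$J(\zeta)(\zeta-1)z=-\eta p\,\zeta^{2p-1}\bar g.\tag{14}$$

Let $r_t=x_t-z_t$. By (2), $r_t=p(z_{t+1}-z_t)$. Since $m=\zeta^{-1}(p\zeta-p+1)\bar g$, equation (14) gives $r=-\eta\Gamma m$, which is (3).

The denominator of $\Gamma$ has degree $2p$, and its roots lie in the open unit disc by Lemma 2. So $\Gamma$ is causal and $H<\infty$. Truncating $m$ at time $n$ and applying Parseval's identity gives, on every sample path,
$$\sum_{t<n}\|r_t\|^2\le\eta^2H^2\sum_{t<n}\|m_t\|^2.\tag{15}$$

### D.2 Uniformity in $p$

Fix $\alpha\ge1/9$ and suppose $H$ is unbounded in $p$. Then $1/|\Gamma(e^{i\theta})|\to0$ along a sequence with $p\to\infty$, $|\theta|\le\pi$ and $p\theta\to\phi\in[-\infty,\infty]$. With $u=p(\zeta-1)$, and with $D,N$ taken at $\gamma=0$,
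$$\frac1{|\Gamma|}=\frac{|1+u|\,|J|}{p^2}=\Big|\frac{1+u}u\Big|\cdot\Big|D(w)-\frac{(w-1)N(w)}u\Big| .$$

If $\phi=0$, the middle expression tends to $1+\alpha/2$. If $\phi$ is infinite, the right side is $|D(w)|+o(1)$. This is bounded away from zero, because both roots of $D$ have modulus $(1+\alpha)^{-1/2}$.

So $\phi$ is finite and nonzero, and $i\phi D(w)=(w-1)N(w)$ at $w=e^{i\phi}$. This is impossible at $w=\pm1$, where the left side is nonzero and imaginary while the right side is real. With $\omega=\tan(\phi/2)\ne0$, the equation becomes
$$i\phi\big(\alpha-(4+\alpha)\omega^2+2i\alpha\omega\big)=2\omega(b\omega+i\alpha).$$
Its real and imaginary parts give $\phi=-b\omega/\alpha$ and $b(4+\alpha)\omega^2=\alpha(2+\alpha)$. Thus $b>0$, so $\phi$ and $\tan(\phi/2)$ have opposite signs, and $|\phi|>\pi$. But
$$\phi^2=\frac{4-\alpha^2}{\alpha(4+\alpha)}<\frac1\alpha\le9<\pi^2,$$
a contradiction.

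### D.3 The Averaged Model

Write $J(\zeta)/J(1)=\sum_{j=0}^{2p-1}c_j\zeta^{2p-1-j}$, so that $\sum_jc_j=1$. The identity $J=s^2+p(w-1)s+\alpha w\kappa$ gives $\sum_j|c_j|\le3$. By (14), the sequence $\tilde z_t=\sum_jc_jz_{t-j}$ satisfies
$$\tilde z_{t+1}=\tilde z_t-\mu\bar g_t,\qquad\mu=\frac{\eta p}{J(1)}=\frac{\eta_{\rm eff}}p .$$

For $t\ge-p$, let $f_t=\nabla F_{i_t}(x_{t-p})$ and $\xi_t=g_t-f_t$. For negative $t$ this defines $\xi_t=-\nabla F_{i_t}(0)$. With $n=pK$,
$$\sum_{t=-p}^{n-1}\mathbb E\|\xi_t\|^2\le\Sigma^2:=n\sigma^2+pG^2 .$$

Set $e_t=\mu\sum_{k=1}^{p-1}(1-k/p)\xi_{t-k}$, so that $e_{t+1}-e_t=\mu(\xi_t-\bar\xi_t)$. The averaged model $a_t=\tilde z_t-e_t$ then satisfies
$$a_{t+1}=a_t-\mu(\bar f_t+\xi_t).\tag{16}$$
Both $a_t$ and $\bar f_t$ are determined before $\xi_t$ is drawn.

### D.4 Bounding the Errors

For a random sequence, write $\|v\|_*^2=\sum_{t=0}^{n-1}\mathbb E\|v_t\|^2$. Put $R=\|r\|_*$ and $Y=\|\bar f\|_*$, which are finite by Assumptions 1 and 3.

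Since $r$ vanishes at negative times, delaying it does not increase its norm. Hence $\|z_t-z_{t-j}\|_*\le jR/p$. The triangle inequality then gives
$$\|x_{t-j}-z_t\|_*\le3R\quad(0\le j\le2p),\qquad\|x_{t-p}-x_{t-2p}\|_*\le3R,\qquad\|a-z\|_*\le6R+\eta\Sigma .$$
The average $\bar f_t$ contains each worker exactly once. By smoothness,
$$\|\bar f-\nabla F(z)\|_*\le3LR,\qquad\|\bar f-\nabla F(a)\|_*\le9LR+\eta L\Sigma.\tag{17}$$

Next, $m_t=\bar g_t+(1-1/p)(g_t-g_{t-p})$, so $\|m\|_*\le Y+3LR+3\Sigma$. With (15) and $\eta LH\le1/40$, this yields
$$R\le\tfrac{10}9\eta H(Y+3\Sigma),\qquad\|\bar f-\nabla F(a)\|_*\le\tfrac14Y+31\eta LH\Sigma.\tag{18}$$

### D.5 Final Result

Apply smoothness to (16), use $-2\langle v,v'\rangle\le\|v-v'\|^2-\|v'\|^2$, take expectations and sum over $t<n$. This gives
$$(1-L\mu)Y^2\le\frac{2(F(a_0)-F_{\inf})}\mu+\|\bar f-\nabla F(a)\|_*^2+L\mu n\sigma^2 .$$

Let $\Delta=F(0)-F_{\inf}$. We have $\|a_0\|\le\eta_{\rm eff}G$ and $\|\nabla F(0)\|^2\le2L\Delta$. Therefore $F(a_0)-F_{\inf}\le2\Delta+L\eta_{\rm eff}^2G^2$. Using (18) and $L\mu\le1/40$,
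$$0.85\,\frac{Y^2}n\le\frac{4\Delta}{\eta_{\rm eff}K}+\frac{2L\eta_{\rm eff}G^2}K+\frac{\eta_{\rm eff}L\sigma^2}p+1922\,\eta^2L^2H^2\Big(\sigma^2+\frac{G^2}K\Big).$$

By (17) and (18), $\|\nabla F(z)\|_*\le1.1\,Y+10\eta LH\Sigma$. Square this and divide by $n$. Both $L\eta_{\rm eff}$ and $\eta^2L^2H^2$ are at most $\eta LH$, so the theorem follows. ∎

## E Proof of Theorem 3

### E.1 An Invariant Cone

**Lemma 3.** *Let a finite-dimensional space split as $V^+\oplus V^-$, with $V^+\ne\{0\}$ and norm $|v|=\max(|v^+|,|v^-|)$. Consider trajectories $(v_k)$ of a sequence of continuous maps. Suppose the difference $\Delta_k$ of any two trajectories satisfies*
$$|\Delta_{k+1}-A_k\Delta_k|\le\tau_k|\Delta_k| .$$
*Suppose also that each linear map $A_k$ preserves the splitting, has norm at most $\beta_k$ on $V^-$ for some $\beta_k\ge1$, and expands $V^+$ by a factor of at least $\beta_k+2\tau_k$. Then, for almost every $v_0$,*
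$$\limsup_k\frac{|v_k|}{\prod_{j<k}(1+\tau_j)}>0 .$$

*Proof.* If $|\Delta_k^+|\ge|\Delta_k^-|$, then
$$|\Delta_{k+1}^+|\ge(\beta_k+\tau_k)|\Delta_k^+|\ge|\Delta_{k+1}^-| .$$
So two trajectories whose initial difference lies in $V^+$ separate by at least the factor $\prod_{j<k}(1+\tau_j)$. Each coset of $V^+$ therefore contains at most one point at which the limit superior is zero. The set of such points is Borel, and it is null by Fubini's theorem. ∎

In our application, two runs with the same noise have a difference that obeys (2), with $g_t$ replaced by a vector of norm at most $L\|\Delta x_{t-p}\|$. All matrices below act identically on the $d$ coordinates.

### E.2 Part (a)

Let $A_k$ be the sweep matrix at $\gamma=0$. Let $V^+$ be its spectral subspace for eigenvalues of modulus greater than one, and $V^-$ the complementary spectral subspace. By Lemma 2, $V^+\ne\{0\}$.

For some $\tau>0$, there are norms in which this matrix expands $V^+$ by at least $1+3\tau$ and has norm at most $1+\tau$ on $V^-$. If $\eta L\le1$, the gradients change the difference over one sweep by at most $C(\alpha,p)\,\eta L|\Delta_k|$. For small $\eta L$, Lemma 3 applies with $\tau_k=\tau$ and $\beta_k=1+\tau$.

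### E.3 Part (b)

Constants in this subsection depend only on $p$. Put $\varepsilon=\sqrt\alpha$, and use the coordinates $(x,z,\nu)$ with $\nu=\varepsilon(y-z\mathbf 1)\in\mathbf 1^\perp$. A step of worker $i$ performs, in order,
$$x^i\leftarrow\frac{x^i-\eta g_t+\varepsilon^2z-\varepsilon\nu^i}{1+\varepsilon^2},\qquad\nu\leftarrow\nu+\varepsilon(x^i-z)\Big(\mathbf e_i-\frac{\mathbf 1}p\Big),\qquad z\leftarrow z+\frac{x^i-z}p,$$
where $\mathbf e_i$ is the $i$-th basis vector.

The gradient-free sweep matrix in these coordinates is analytic at $\varepsilon=0$. There it fixes $x$ and $\nu$. It is diagonalizable, with eigenvalue $1$ of multiplicity $2p-1$ and the simple eigenvalue $(1-1/p)^p$.

Let $\Pi_\varepsilon$ be the spectral projection for the eigenvalues near $1$. Conjugating by the analytic matrix $\Pi_\varepsilon\Pi_0+(I-\Pi_\varepsilon)(I-\Pi_0)$, and then by a fixed change of basis, brings the sweep matrix to the form
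$$\operatorname{diag}\big(I+\varepsilon\Lambda+O(\varepsilon^2),\ (1-1/p)^p+O(\varepsilon)\big).\tag{19}$$

We claim that $\Lambda$ has an eigenvalue with positive real part. For $\gamma=0$, $\zeta\ne1$ and $u=p(\zeta-1)$, the equation $P=0$ reads
$$(1+u)(w-1)^2+\varepsilon^2w(uw-w+1)=0 .$$
Near $\zeta_0=e^{2\pi i/p}$, use $w=1+\varepsilon\vartheta$ as a local coordinate and divide by $\varepsilon^2$. At $\varepsilon=0$ we get $\vartheta^2=-u_0/(1+u_0)$, where $u_0=p(\zeta_0-1)$.

For $p\ge3$ this number is not real. So one of its square roots $\vartheta_0$ has positive real part, and it is a simple root. The implicit function theorem gives an eigenvalue $1+\varepsilon\vartheta_0+O(\varepsilon^2)$ of the sweep matrix. By (19), $\vartheta_0$ is an eigenvalue of $\Lambda$, which proves the claim.

Let $V^+$ be the spectral subspace of $\Lambda$ for positive real parts. Let $V^-$ consist of its remaining spectral subspace together with the last coordinate. For some $\tau>0$, choose inner products such that $\langle\Lambda v,v\rangle\ge5\tau|v|^2$ on $V^+$ and $\langle\Lambda v,v\rangle\le\tau|v|^2$ on the remaining spectral subspace.

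Let $A_k$ be (19) at $\varepsilon_k=\sqrt{\eta_k\rho}$, with the $O(\varepsilon^2)$ term removed. For small $\varepsilon_k$, it satisfies the conditions of Lemma 3 with $\tau_k=\tau\varepsilon_k$ and $\beta_k=1+2\tau\varepsilon_k$.

Three errors remain: the removed term, the gradients, and the change of coordinates between sweeps. Relative to $|\Delta_k|$, their total size is
$$O\big(\varepsilon_k^2+\eta_kL+|\varepsilon_{k+1}/\varepsilon_k-1|\big).$$
The hypotheses give $\varepsilon_k\le\sqrt c$, $\eta_kL\le\sqrt c\,\varepsilon_k$ and $|\varepsilon_{k+1}/\varepsilon_k-1|\le c\,\varepsilon_k$. So the total is at most $\tau\varepsilon_k$ when $c$ is small, and Lemma 3 applies. The transformed state has norm $O(\|S_k\|)$ because $\varepsilon_k\le1$. Part (b) follows after decreasing $c$ if necessary.

### E.4 Noise with Densities

Given the past, $x_t$ is an invertible affine function of $\xi_t$. So $(x_0,\dots,x_{2p-1})$ has a joint density. By the last two equations of (2), $S_2$ is an affine function of this vector, between spaces of equal dimension.

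To see that this map is invertible, take $S_0=S_2=0$. Then $z_{2p}=0$, and $z_{t+1}=(1-1/p)z_t$ during the second sweep. So $z_t=0$ throughout that sweep, and $y_{t-p}=y_t-x_t+z_t=0$ for $p\le t<2p$. Hence $y_t$, $z_t$ and $x_t$ also vanish during the first sweep.

Thus $S_2$ has a density and is independent of the later noise. Conditioning on that noise and applying part (a) or (b) from sweep $2$ completes the proof. ∎
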